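\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,microtype}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cor}{\mathcal C}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\tr}{\operatorname{tr}}
\title[Tower-type convergence times for iterated correlation]{Iterated correlation matrices can take tower-type time to converge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
Iterated Pearson correlation (CONCOR) converges quadratically in an explicit neighbourhood of each two-class sign pattern. We show that the time needed to reach this neighbourhood has no elementary bound in the dimension, even for binary data whose trajectory converges to the pattern. For infinitely many $n$ we construct an $n\times n$ zero--one matrix for which the exact iteration converges to a balanced sign pattern, but only after a number of steps that is at least a tower of twos of height proportional to $n$. The first correlation matrix can be chosen within entrywise distance $1+\varepsilon$ of the limit, for any fixed $\varepsilon>0$, and its rows occur in opposite pairs. For data with this pairing the constant $1$ is sharp: from distance at most $1$, a trajectory that converges to the pattern reaches the neighbourhood in $O(n\log n)$ steps. The lower bound persists for positive-definite perturbations with smallest eigenvalue at least $1/n$. An explicit $32\times32$ correlation matrix with two-decimal entries already needs more than $10^{10^{11}}$ steps.
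\end{abstract}
\maketitle

\section{Introduction and main results}
The CONCOR procedure of Breiger, Boorman, and Arabie~\cite{BBA} starts from a data matrix, typically the zero--one matrix of a relation. It computes the correlations between the rows and then repeats this operation on the result. In practice the iterates soon approach a matrix
\[
P^*=\sigma\sigma\T,\qquad \sigma\in\{-1,1\}^n,
\]
which splits the rows into two nonempty classes; see also Chen~\cite{Chen}.

The last phase of this process is well understood. Correcting an estimate of Kruskal~\cite{Kruskal}, Alhajj Hassan~\cite{AHlocal} proved quadratic convergence from every correlation matrix whose entrywise distance from $P^*$ is below an explicit radius. The radius is always less than $1$, and it equals $3-\sqrt5$ for classes of equal size. Every admissible trajectory is known to converge in dimension three~\cite{AHthree} and in dimension four~\cite{four}. For random initial matrices of dimension up to $2000$, the experiments in~\cite{AHlaws} report iteration counts bounded independently of the dimension, and~\cite{AHsteps} gives probabilistic bounds for successive step ratios in the same model.

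We ask how far the rate in~\cite{AHlocal} extends into the basin of $P^*$. The size of the input must be taken into account, since a trajectory can be delayed by starting it close to another fixed point. In the solvable family of~\cite[\S5]{AHlocal}, for instance, an initial parameter $a$ near zero costs about $\log_2(1/a)$ steps. This is only linear in the number of digits. We know of no earlier superpolynomial lower bound for the iteration.

We prove two main results. First, binary data can force a delay that is a tower of exponentials of height linear in the dimension. The examples start at distance at most $1+\varepsilon$ from their own limit. Second, in the invariant class that contains these examples and the even-dimensional families of~\cite[Corollary~4.2]{AHlocal}, the radius $3-\sqrt5$ can be raised to $1$, and at distance exactly $1$ the delay for binary data is still polynomial.

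The construction joins many copies of a configuration like the solvable family along common eigenvectors. Chains of saddle points have been used to slow down other iterations: Du et al.~\cite{Du} obtain exponential time for gradient descent. Anagnostides et al.~\cite{APPS} prove exponential and doubly exponential lower bounds for regularized learning in potential games. Here an exact tie between two eigenvalues makes each delay exponential in the preceding one.

\subsection*{Notation}
We follow~\cite{AHlocal}. The set of $n\times n$ correlation matrices is $\E_n$, and $H=I_n-\frac1n\one\one\T$. For a real $n\times n$ matrix $X$ with nonconstant rows, put
\begin{equation}\label{eq:map}
\Cor(X)=D^{-1/2}XHX\T D^{-1/2}\in\E_n,
\end{equation}
where $D$ is the diagonal part of $XHX\T$. A trajectory is a sequence $P_{t+1}=\Cor(P_t)$, computed exactly. For a given sign vector $\sigma$, write
\[
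\dev(P)=\max_{r,s}|P_{rs}-\sigma_r\sigma_s|,\qquad \eta_t=\dev(P_t).
\]
The vector $\sigma$ is \emph{balanced} if its entries sum to zero. A matrix $P\in\E_n$ is \emph{antipodal} for $\sigma$ if, after a reordering of the indices,
\begin{equation}\label{eq:antipodal}
\sigma=\begin{pmatrix}\one\\-\one\end{pmatrix},\qquad
P=\begin{pmatrix}R&-R\\-R&R\end{pmatrix},\qquad R\in\E_{n/2}.
\end{equation}

Call $P$ \emph{unresolved} if $\max_{r,s}|P_{rs}-\omega_r\omega_s|\geq1$ for every $\omega\in\{-1,1\}^n$. Such a matrix lies outside all the neighbourhoods of~\cite{AHlocal}, and its entries do not yet have the signs of any pattern. Since $(\omega_r\omega_{r'})(\omega_r\omega_s)(\omega_{r'}\omega_s)=1$, a sufficient condition is
\begin{equation}\label{eq:triangle}
P_{rr'}<0\quad\text{and}\quad P_{rs}=P_{r's}\qquad\text{for some }r,r',s.
\end{equation}
Finally, let $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$.

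\begin{theorem}[Tower-type lower bound]\label{thm:main}
For every $\varepsilon>0$ there is a constant $C$ with the following property. For every integer $h\geq1$ there exist $n\leq Ch$, a matrix $A\in\{0,1\}^{n\times n}$ with nonconstant rows, and a balanced $\sigma$ such that $\Cor(A)$ is antipodal for $\sigma$ and, for every $0\leq\alpha\leq1/n$, the trajectory of
\[
P_0=(1-\alpha)\Cor(A)+\alpha I_n
\]
is well defined and satisfies:
\begin{enumerate}
\item[(i)] $\dev(P_0)\leq1+\varepsilon$;
\item[(ii)] $P_t\to\sigma\sigma\T$;
\item[(iii)] $P_t$ is unresolved for all $1\leq t\leq\tow(h)$.
\end{enumerate}
\end{theorem}

The case $\alpha=0$ is CONCOR applied to a directed graph on $n$ vertices, with loops allowed. For $\alpha=1/n$, all eigenvalues of $P_0$ are at least $1/n$.

\begin{theorem}[Fast convergence up to deviation one]\label{thm:fast}
Let $P_0\in\E_n$ be antipodal for $\sigma$.
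\begin{enumerate}
\item[(i)] If $\eta_0<1$, then for all $t\geq0$,
\begin{equation}\label{eq:fast}
\frac{\eta_t}{2-\eta_t}\leq\left(\frac{\eta_0}{2-\eta_0}\right)^{2^t}.
\end{equation}
\item[(ii)] If $P_0=\Cor(A)$ with $A\in\{0,1\}^{n\times n}$, $\eta_0\leq1$, and $P_t\to\sigma\sigma\T$, then $\eta_t\leq1/2$ after $O(n\log n)$ steps, with an absolute implied constant.
\end{enumerate}
\end{theorem}

Section~\ref{sec:family} introduces the invariant family and a small example. Theorem~\ref{thm:fast} is proved in Section~\ref{sec:fast}. Sections~\ref{sec:chain} and~\ref{sec:binary} contain the proof of Theorem~\ref{thm:main}.

\section{An invariant family and an example in dimension thirty-two}\label{sec:family}
Partition $\{1,\dots,n\}$ into \emph{groups}. Fix a unit $N$ and give the group $g$ the \emph{weight} $w_g=|g|/N$. Assign to each group a nonempty finite set $S_g$ of labels, called \emph{directions}. For $j\in S_g$, choose a vector $\xi_{gj}\in\R^n$ with entries $\pm1$ on $g$ and $0$ elsewhere. We require that the vectors $\xi_{gj}$, $j\in S_g$, have sum zero and be mutually orthogonal.

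A system of \emph{shares} consists of numbers $p_{gj}>0$, $j\in S_g$, with $\sum_jp_{gj}=1$ for each $g$. We set $p_{gj}=0$ for $j\notin S_g$. Define
\[
u_j=\sum_g\sqrt{p_{gj}}\,\xi_{gj},\qquad
Q(p)=\sum_ju_ju_j\T\in\E_n,\qquad
\lambda_j=\sum_gw_gp_{gj}.
\]
We call $\lambda_j$ the \emph{load} of the direction $j$.

\begin{proposition}[The share recurrence]\label{prop:family}
One has $\Cor(Q(p))=Q(\widetilde p)$, where
\begin{equation}\label{eq:shares}
\widetilde p_{gj}=\frac{p_{gj}\lambda_j}{\sum_lp_{gl}\lambda_l}.
\end{equation}
\end{proposition}
\begin{proof}
The vectors $u_j$ are mutually orthogonal, have sum zero, and satisfy $\|u_j\|^2=N\lambda_j$. Hence $Q(p)HQ(p)=N\sum_j\lambda_ju_ju_j\T$. On the group $g$, the diagonal of this matrix equals $N\sum_lp_{gl}\lambda_l>0$. Normalizing as in~\eqref{eq:map} gives the claim.
\end{proof}

For a first example, let $e_0,\dots,e_3$ be the standard basis of $\R^4$. Take two copies of each of $\pm e_0$ and, for $j=1,2,3$, take $2^{j-1}$ copies of each of the four vectors
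\begin{equation}\label{eq:star}
\pm\frac1{10}\,e_0\pm\frac{\sqrt{99}}{10}\,e_j.
\end{equation}
For each $j$, these vectors form a member of the solvable family of~\cite[\S5]{AHlocal}. The Gram matrix $P_0$ of all $32$ vectors has entries in $\{\pm1,\pm0.98,\pm0.1,\pm0.01\}$. Let $\sigma$ record the signs of the $e_0$-coordinates.

\begin{proposition}\label{prop:small}
The trajectory of this matrix converges to $\sigma\sigma\T$, and $P_t$ is unresolved for all $t\leq2^{2^{39}}$. In particular, this holds for $t\leq10^{10^{11}}$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:family} applies with $N=4$ and weights $1,1,2,4$. Let $x_j$ be the share of the direction $0$ in the $j$th group~\eqref{eq:star}, and put $z_j=x_j/(1-x_j)$. Then $z_j(0)=1/99$ and
\begin{equation}\label{eq:starrec}
z_j(t+1)=z_j(t)\bigl(1+z_j(t)\bigr)\frac{\lambda_0(t)}{2^{j-1}},
\qquad \lambda_0=1+x_1+2x_2+4x_3.
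\end{equation}

Suppose that $\sum_t(1-x_l(t))<\infty$ for all $l<j$. Since
\[
\lambda_0/2^{j-1}\geq\max\Bigl\{\tfrac14,\ 1-\sum_{l<j}(1-x_l)\Bigr\},
\]
the partial products of these factors are bounded away from zero. By~\eqref{eq:starrec} so is $z_j$, and the factors $1+z_j$ then force at least exponential growth. Thus $\sum_t(1-x_j(t))<\infty$. By induction on $j$, all $x_j$ tend to $1$, which proves convergence.

Induction on $t$ in~\eqref{eq:starrec} gives $z_{j+1}(t)\leq2^{-t}z_j(t)$. Hence
\[
\lambda_0/2^{j-1}\leq1+x_j+c_tz_j,\qquad c_t=2\cdot2^{-t}+4\cdot4^{-t}.
\]
As $(1+z_j)(1+x_j)=1+2z_j$, it follows that $1/z_j(t+1)\geq1/z_j(t)-2-2c_t$ whenever $z_j(t)\leq1$. Also $\sum_t2c_t<19$. So, if $z_j\leq1$ at the times $s,\dots,t-1$, then
\[
1/z_j(t)\geq1/z_j(s)-2(t-s)-19.
\]
We apply this three times. First, $z_1\leq1/2$ for $t\leq39$, so $z_2(39)\leq2^{-40}$. Next, $z_2\leq1/59$ for $39\leq t\leq2^{39}$, so $z_3(2^{39})\leq2^{-2^{39}}/59$. Finally, $z_3\leq1/2$ for $2^{39}\leq t\leq2^{2^{39}}$.

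Since $z_3\leq z_2\leq z_1$, we have $x_3\leq1/3$ for all $t\leq2^{2^{39}}$. Two vectors of the last group that differ only in the sign of $e_3$ then have inner product $2x_3-1<0$, and they have equal inner products with $e_0$. This is~\eqref{eq:triangle}.
\end{proof}

In this example each further exponential doubles the dimension. In Section~\ref{sec:chain} it will cost only a bounded number of rows.

\section{A cosine bound and fast convergence}\label{sec:fast}
The following is a case of the classical reverse Cauchy--Schwarz inequality of P\'olya and Szeg\H{o}~\cite{PS}.

\begin{lemma}[Cosines of positive vectors]\label{lem:cos}
Let $0<a\leq1$ and $u,v\in[a,1]^m$. For every inner product $\langle u,v\rangle=\sum_i\pi_iu_iv_i$ with positive weights $\pi_i$,
\[
\frac{\langle u,v\rangle}{\|u\|\,\|v\|}\geq\frac{2a}{1+a^2}\geq1-(1-a)^2.
\]
\end{lemma}
\begin{proof}
The vectors $u-av$ and $v-au$ have nonnegative entries, so their inner product is nonnegative. Thus $(1+a^2)\langle u,v\rangle\geq a(\|u\|^2+\|v\|^2)\geq2a\|u\|\,\|v\|$. The second inequality follows from $1-2a/(1+a^2)=(1-a)^2/(1+a^2)$.
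\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $m=n/2$. The rows of a matrix~\eqref{eq:antipodal} are nonzero and have sum zero. Hence all iterates are defined and antipodal, and $R_{t+1}$ is the matrix of cosines between the rows of $R_t$. The smallest entry of $R_t$ is $a_t=1-\eta_t$. If $a_t>0$, Lemma~\ref{lem:cos} gives
\[
\frac{1-a_{t+1}}{1+a_{t+1}}\leq\left(\frac{1-a_t}{1+a_t}\right)^2,
\]
which proves~(i).

In~(ii), the entries of $R_0$ are nonnegative. The graph of its positive entries is connected, since otherwise every $R_t$ would be block diagonal. Inner products of centered binary rows are multiples of $1/n$, and their squared norms are at most $n$. So each positive entry of $R_0$ is at least $n^{-2}$.

Entrywise, $R_{t+1}\geq R_t^2/m$. Choose $t$ with $m\leq2^t<n$. Any two indices are joined by a path of fewer than $m$ edges, and the diagonal of $R_0$ is $1$. Thus every entry of $R_t$ is at least $n^{-2m}m^{-n}\geq n^{-2n}$. By~(i), $\eta_{t+s}\leq2\exp(-2^sn^{-2n})$, which is below $1/2$ once $s\geq1+2n\log_2n$.
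\end{proof}

\section{Chains of groups and tower-type delays}\label{sec:chain}
The matrices in Theorem~\ref{thm:main} will follow~\eqref{eq:shares} only up to small errors, so we allow for these from the start. A sequence of shares $p(t)$, $t\geq0$, with loads $\lambda(t)$, is an \emph{approximate orbit} if there are numbers $\kappa_t\geq0$ with $\sum_t\kappa_t\leq1/20$ such that
\begin{equation}\label{eq:approx}
\frac{p_{gj}(t+1)}{p_{gl}(t+1)}\leq e^{\kappa_t}\,\frac{p_{gj}(t)}{p_{gl}(t)}\,\frac{\lambda_j(t)}{\lambda_l(t)}
\qquad\text{for all $g$ and all }j,l\in S_g.
\end{equation}
Since $j$ and $l$ can be exchanged, for $s\leq t$ we have
\begin{equation}\label{eq:product}
\frac12\prod_{u=s}^{t-1}\frac{\lambda_j(u)}{\lambda_l(u)}
\leq\frac{p_{gj}(t)/p_{gl}(t)}{p_{gj}(s)/p_{gl}(s)}
\leq2\prod_{u=s}^{t-1}\frac{\lambda_j(u)}{\lambda_l(u)}.
\end{equation}

The recurrence~\eqref{eq:shares} is a discrete replicator equation. That it increases $\sum_j\lambda_j^2$ is an instance of the Baum--Eagon inequality~\cite{BE}. We need the same property for all power sums.

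\begin{lemma}[Convergence of the loads]\label{lem:loads}
Along an approximate orbit, every load has a limit $\lambda_j(\infty)$, and
\[
\min_j\lambda_j(\infty)\leq e^{1/20}\min_j\lambda_j(t)\qquad\text{for every }t.
\]
\end{lemma}
\begin{proof}
Write $p=p(t)$ and $\lambda=\lambda(t)$, and let $\widetilde\lambda$ be the loads of the exact update $\widetilde p$. By~\eqref{eq:approx}, and because shares sum to one, $p_{gj}(t+1)/\widetilde p_{gj}$ lies in $[e^{-\kappa_t},e^{\kappa_t}]$. So does $\lambda_j(t+1)/\widetilde\lambda_j$. If $j$ has the smallest load at time $t$, then $\widetilde p_{gj}\leq p_{gj}$ for all $g$. Hence
\begin{equation}\label{eq:min}
\min_j\lambda_j(t+1)\leq e^{\kappa_t}\min_j\lambda_j(t).
\end{equation}

Let $\Phi_m(\lambda)=\sum_j\lambda_j^m$. The sum $\Phi_1$ is constant. For $m\geq2$,
\[
\sum_j\lambda_j^{m-1}(\widetilde\lambda_j-\lambda_j)
=\sum_gw_g\,\frac{\sum_{j,l}p_{gj}p_{gl}(\lambda_j^{m-1}-\lambda_l^{m-1})(\lambda_j-\lambda_l)}{2\sum_lp_{gl}\lambda_l}\geq0.
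\]
By convexity, $\Phi_m(\widetilde\lambda)\geq\Phi_m(\lambda)$. For $m=2$ we get more precisely $\Phi_2(\widetilde\lambda)\geq\Phi_2(\lambda)+\|\widetilde\lambda-\lambda\|^2$.

The bounded sequences $\Phi_m(\lambda(t))$ are therefore nondecreasing up to summable errors. So they converge, and $\lambda(t+1)-\lambda(t)\to0$. All cluster points of $\lambda(t)$ have the same power sums, and hence are permutations of one vector. A bounded sequence with finitely many cluster points and increments tending to zero converges. The stated inequality now follows from~\eqref{eq:min}.
\end{proof}

Let $k\geq3$ be odd. The \emph{chain of length $k$} has the directions $*,0,1,\dots,k$ and the following groups.
\begin{itemize}
\item The \emph{hub} has the single direction $*$, and its weight lies in $[9,9.1]$.
\item For $0\leq j\leq k$, the \emph{anchor} $j$ has the directions $*$ and $j$. Its weight is $12$ for $j=0$ and $8$ for $j=k$. For $0<j<k$, its weight is $11$ if $j$ is even and $10$ if $j$ is odd.
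\item For $1\leq i\leq k$, the \emph{link} $i$ has the directions $*$, $i-1$, and $i$. Its weight is $1$ for $i<k$ and $4$ for $i=k$.
\end{itemize}
Let $i^+$ be the even and $i^-$ the odd element of $\{i-1,i\}$. With $g$ the link $i$, put
\[
z_i=\frac{p_{g\,i^+}}{p_{g\,i^-}},\qquad y_i=\frac{w_gz_i}{1+z_i},
\]
and set $y_0=1$ and $y_{k+1}=0$. The presence of the direction $*$ outside the hub is measured by
\[
E=\sum_{g\ne\text{hub}}w_g\,\frac{p_{g*}}{1-p_{g*}}.
\]

The links will pass from their odd to their even directions one after another, each passage producing a tie for the next link. The last passage takes the load of $k$ below that of $*$, after which $*$ absorbs every group.

\begin{proposition}[Delay and convergence in a chain]\label{prop:chain}
Let $\delta=1/500$. Suppose that an approximate orbit on the chain of length $k$ satisfies
\begin{equation}\label{eq:initial}
z_i(0)\leq\delta\quad(1\leq i\leq k),\qquad E(0)\leq\delta^2z_k(0).
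\end{equation}
Then $E(t)\leq\delta$ for all $t\leq\tow(k-1)$, and $p_{g*}(t)\to1$ for every group $g$.
\end{proposition}
\begin{proof}
If the direction $*$ were deleted from the anchors and links, and their remaining shares rescaled to sum to one, then the load of $j\in\{0,\dots,k\}$ would be
\[
\mu_j=\begin{cases}11+y_j+y_{j+1},&j\text{ even},\\ 12-y_j-y_{j+1},&j\text{ odd}.\end{cases}
\]
Note that $\mu_j\geq10$ for $j<k$. The actual loads satisfy
\begin{equation}\label{eq:loads}
\mu_j-E\leq\lambda_j\leq\mu_j\leq16,\qquad 9\leq\lambda_*\leq9.1+E.
\end{equation}
In particular, for $1\leq i\leq k$,
\begin{equation}\label{eq:gap}
\bigl|\lambda_{i^+}-\lambda_{i^-}-(y_{i-1}+2y_i+y_{i+1}-1)\bigr|\leq E.
\end{equation}
Put $\theta=29/30$. Let $\tau$ be the first time at which $z_k>7$, and let $T_i$ be the first time at which $z_i>1/32$. For now these times may be infinite. Clearly $T_k\leq\tau$.

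\smallskip
\emph{Step 1: the direction $*$ is negligible before $\tau$.} We claim that
\begin{equation}\label{eq:dormant}
E(t)\leq\delta\theta^t\qquad(t<\tau).
\end{equation}
Let $t<\tau$ and assume the claim at all earlier times. At those times~\eqref{eq:loads} gives $\lambda_*/\lambda_j\leq\theta$ for $0\leq j<k$. Writing $\Lambda_j=\prod_{u<t}\lambda_j(u)$, we obtain $\Lambda_*/\Lambda_j\leq\theta^t$ for these $j$. Applied to the link $k$, \eqref{eq:product} gives
\[
\Lambda_{k-1}/\Lambda_k\leq2z_k(t)/z_k(0)\leq14/z_k(0).
\]
Hence $\Lambda_*/\Lambda_j\leq14\theta^t/z_k(0)$ for all $0\leq j\leq k$. By~\eqref{eq:product} again,
\[
\frac{p_{gj}(t)}{p_{g*}(t)}\geq\frac{z_k(0)}{28\theta^t}\,\frac{p_{gj}(0)}{p_{g*}(0)}\qquad(j\in S_g,\ j\ne*).
\]
Sum over $j$, take reciprocals, and sum over the anchors and links with their weights. This gives $E(t)\leq28\theta^tE(0)/z_k(0)\leq\delta\theta^t$, as claimed. Since $\mu_k\geq8.5$ before $\tau$, it also follows that
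\begin{equation}\label{eq:range}
8\leq\lambda_j(t)\leq16\qquad(0\leq j\leq k,\ t<\tau).
\end{equation}

\smallskip
\emph{Step 2: $\tau$ is finite.} Suppose that $\tau=\infty$. Then $\sum_tE(t)<\infty$. By~\eqref{eq:gap}, \eqref{eq:range}, and the mean value theorem,
\[
\log\frac{\lambda_{i^+}}{\lambda_{i^-}}\geq\frac{y_i-(1-y_{i-1})-E}{8}.
\]
Assume that $\sum_t(1-y_{i-1}(t))<\infty$, as is the case for $i=1$. Then~\eqref{eq:product} shows that
\[
\log z_i(t)-\frac18\sum_{u<t}y_i(u)
\]
is bounded below. So $z_i$, and with it $y_i$, is bounded away from zero. The same bound then shows that $z_i$ grows at least exponentially. If $i<k$, then $1-y_i=1/(1+z_i)$ is summable, and the argument applies to $i+1$. We arrive at $z_k\to\infty$, a contradiction.

\smallskip
\emph{Step 3: waiting links decay.} For $1\leq i<k$ we claim that
\begin{equation}\label{eq:waiting}
z_l(t)\leq2\delta\theta^t\qquad(l>i,\ t\leq T_i).
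\end{equation}
Let $t\leq T_i$ and assume the claim at all times $u<t$. At those times $z_i,\dots,z_k\leq1/32$. Hence $u<\tau$ and $y_i,\dots,y_{k+1}\leq1/8$. For $l>i$, \eqref{eq:gap} gives $\lambda_{l^+}-\lambda_{l^-}\leq-2/5$. As $\lambda_{l^-}\leq12$, we get $\lambda_{l^+}/\lambda_{l^-}\leq\theta$. Now~\eqref{eq:product} proves the claim at time $t$. In particular,
\[
T_1\leq T_2\leq\dots\leq T_k\leq\tau<\infty.
\]

\smallskip
\emph{Step 4: each delay is exponential in the preceding one.} Set $T_0=0$. Fix $1\leq i\leq k$, and put $s=T_{i-1}$ and $\zeta=2\delta\theta^s$. Then $z_i(s)\leq\zeta$, by~\eqref{eq:initial} or~\eqref{eq:waiting}. For $s\leq u<T_i$ we have
\[
y_{i-1}\leq1,\qquad 2y_i\leq8z_i,\qquad y_{i+1}\leq8\delta\theta^u,\qquad E\leq\delta\theta^u.
\]
Thus~\eqref{eq:gap} and~\eqref{eq:range} give $\log(\lambda_{i^+}/\lambda_{i^-})\leq z_i(u)+2\delta\theta^u$. Since $\sum_{u\geq0}2\delta\theta^u=0.12$,
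\[
z_i(t)\leq2\zeta\exp\Bigl(0.12+\sum_{u=s}^{t-1}z_i(u)\Bigr)\qquad(s\leq t\leq T_i).
\]
Because $0.62<\log2$, induction yields $z_i(t)\leq4\zeta$ for $s\leq t\leq\min\{T_i,\,s+1/(8\zeta)\}$. But $4\zeta<1/32$. Consequently
\[
T_i>\frac1{8\zeta}=\frac{\theta^{-s}}{16\delta}\geq30\exp(T_{i-1}/30).
\]
It follows that $\tau\geq T_k\geq30\tow(k-1)$. Together with~\eqref{eq:dormant}, this proves the first assertion.

\smallskip
\emph{Step 5: convergence.} At time $\tau$ we have $\lambda_k\leq12-y_k<8.5$. By Lemma~\ref{lem:loads}, some direction $j$ has $\lambda_j(\infty)\leq8.5\,e^{1/20}<9$. Since $\lambda_*\geq9$ at all times, $j\ne*$, and~\eqref{eq:product} gives $p_{g*}\to1$ in the anchor $j$. Every anchor has weight at least $8$, so $\lambda_*(\infty)\geq17$. All other loads are at most $16$. A last application of~\eqref{eq:product} gives $p_{g*}\to1$ in every group.
\end{proof}

\section{Binary and positive-definite realizations}\label{sec:binary}
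We now realize the chain by a binary matrix. The construction uses three powers of two $K,L,N$, with
\[
K\geq\max\{4,4/\varepsilon\},\qquad L\geq2K^2,\qquad N\geq8L.
\]
They will be chosen large in this order, independently of $h$. By a \emph{Walsh vector} of length $2^d$ we mean a nonconstant row of the Sylvester--Hadamard matrix of that order. The $2^d-1$ Walsh vectors $\chi$ are mutually orthogonal, have sum zero, and satisfy
\begin{equation}\label{eq:walsh}
\sum_\chi\chi(x)\chi(x')\geq-1\qquad\text{for all positions }x,x'.
\end{equation}

Given $h$, let $q$ be the power of two with $h\leq q<2h$. Since $23$ is odd, there is an integer $\ell\in[q,2q)$ such that $q$ divides $W=33+23\ell$. Put
\[
k=2\ell+1,\qquad n=NW+2.
\]
The anchors and links of the chain of length $k$ have total weight $W-9$. We divide the $n$ row indices into the groups of this chain, giving the hub $9N+2$ indices. Its weight $9+2/N$ lies in $[9,9.1]$.

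\emph{Columns.} Set two columns aside, and let the row vector $v_*$ be their indicator. Divide the other columns into $L$ \emph{cells} of size $NW/L$. Every odd direction occupies the first $L/K$ cells, and every even direction occupies the next $L/K^2$ cells. For each anchor or link $g$, and each cell not occupied by a direction of $g$, add a \emph{private} direction that belongs only to $g$ and occupies only that cell. The original directions $*,0,\dots,k$ will be called \emph{chain directions}.

Each anchor or link now covers every cell exactly once, so at most $2k+1<8q$ directions occupy a given cell. The cell size is a multiple of $8q$. On each cell, give these directions distinct Walsh vectors of length $8q$, repeated periodically. This defines row vectors $v_j$, $j\ne*$, with entries $\pm1$ on the cells occupied by $j$ and $0$ elsewhere. They have sum zero, and they are orthogonal to one another and to $v_*$.

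\emph{Rows.} Let $\sigma$ equal $+1$ on half of each group and $-1$ on the other half, and let $\xi_{g*}$ be the restriction of $\sigma$ to $g$. In an anchor or link $g$, give each index $r$ a label $x_r\in\{1,\dots,L\}$, so that all labels occur equally often in each half. The group has at most $L-1$ directions $j\ne*$. Give them distinct Walsh vectors $\chi_{gj}$ of length $L$, and put $\xi_{gj}(r)=\sigma_r\chi_{gj}(x_r)$ for $r\in g$. These vectors meet the requirements of Section~\ref{sec:family}.

Define the rows of a matrix $X$ by
\[
X(r,:)=\begin{cases}
\sum_j\xi_{gj}(r)\,v_j,&r\text{ in an anchor or link }g,\\
\sigma_r(2v_*-\one\T),&r\text{ in the hub},
\end{cases}
\]
where the sum runs over all chain and private directions of $g$. Every entry of $X$ is $\pm1$. Put $A=(X+\one\one\T)/2$.

\begin{lemma}[The initial matrix]\label{lem:initial}
The matrix $\Cor(A)$ is antipodal for $\sigma$, and $\dev(\Cor(A))\leq1+4/K$. Moreover, $\Cor(A)=Q(\pi)$, where in each anchor or link $g$,
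\begin{equation}\label{eq:pi}
\pi_{g*}=\frac2{n+2},\qquad
\pi_{gj}=\frac n{n+2}\cdot
\begin{cases}
K^{-1},&j\text{ odd},\\
K^{-2},&j\text{ even},\\
L^{-1},&j\text{ private}.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
We have $\Cor(A)=\Cor(X)$. The vectors $v_jH$ are mutually orthogonal, $v_jH=v_j$ for $j\ne*$, and $\|v_*H\|^2=2-4/n$. A centered hub row is $2\sigma_rv_*H$. Every other centered row has squared norm $n-4/n$. Dividing $\|v_jH\|^2$ by this number gives~\eqref{eq:pi}. Within each group, the rows of the two halves can be matched in opposite pairs, so $\Cor(A)$ is antipodal.

Consider $\sigma_r\sigma_sQ(\pi)_{rs}$. The direction $*$ contributes a positive term. The other chain directions contribute at least $-1/K-1/K^2\geq-2/K$. Private directions contribute only if $r$ and $s$ lie in the same anchor or link. They use all but at most $2L/K-1$ of the Walsh vectors of length $L$, so by~\eqref{eq:walsh} they contribute at least $-2/K$. Hence $\sigma_r\sigma_sQ(\pi)_{rs}\geq-4/K$.
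\end{proof}

It remains to show that the private directions and the term $\alpha I_n$ only produce the errors permitted in~\eqref{eq:approx}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertion~(i) follows from Lemma~\ref{lem:initial}, since passing to $P_0$ multiplies the off-diagonal entries by $1-\alpha$.

\smallskip
\emph{Step 1: block structure.} For a chain direction $j$, let $V_j$ be the span of the vectors $\xi_{gj}$. Let $V_\circ$ be the span of the indicators of the groups. For each group $g$, let $U_g$ be the span of its private sign vectors. Let $U_g'$ consist of the vectors supported on $g$ that are orthogonal to its indicator and to all its sign vectors. These spaces form an orthogonal decomposition of $\R^n$.

Let $\mathcal A$ be the algebra of matrices that preserve $V_\circ$ and each $V_j$, and act as a scalar on each $U_g$ and each $U_g'$. It contains $H$, $P_0$, and every diagonal matrix that is constant on groups. The diagonal of any member of $\mathcal A$ is constant on groups, because the indicators and sign vectors have entries of modulus one on their groups. By~\eqref{eq:map}, the iterates stay in $\mathcal A$ as long as they are defined.

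For an iterate $P_t$, let $M_j$ be its block on $V_j$ in the orthonormal basis $\xi_{gj}/\sqrt{|g|}$. Let $B$ be the part of $P_t$ acting on the orthogonal complement of $\bigoplus_jV_j$. All these blocks are positive semidefinite. On the group $g$, the block $M_j$ contributes
\[
d_{gj}=(M_j)_{gg}/|g|
\]
to the diagonal of $P_t$, and $B$ contributes $1-\sum_jd_{gj}$. From now on $j$ ranges over chain directions only. Put
\[
\rho_t=\max_rB_{rr},\qquad b_t=\frac{\|B\|}N,\qquad
a_t=\min_{j,g,g'}\frac{(M_j)_{gg'}}{\sqrt{(M_j)_{gg}(M_j)_{g'g'}}},
\]
where $\|B\|$ is the operator norm and $g,g'$ range over the groups having the direction $j$.

\smallskip
\emph{Step 2: one iteration.} Suppose that all $d_{gj}$ and $a_t$ are positive. The blocks of $P_tHP_t$ are $M_j^2$ and $BHB$. Its diagonal value $Z_g$ on the group $g$ satisfies
\[
Z_g\geq\max_j\frac{(M_j^2)_{gg}}{|g|}\geq N\max_jd_{gj}^2>0,
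\]
so $P_{t+1}$ is defined. Let $m_t=\min_g\max_jd_{gj}(t)$. Since $BHB\preceq\|B\|B$,
\begin{equation}\label{eq:rest}
\rho_{t+1}\leq\frac{b_t\rho_t}{m_t^2},\qquad b_{t+1}\leq\frac{b_t^2}{m_t^2}.
\end{equation}
Let $c_{gg'}\in[a_t,1]$ denote the normalized entries of $M_j$, as in the definition of $a_t$. Then
\[
(M_j^2)_{gg'}=\sqrt{(M_j)_{gg}(M_j)_{g'g'}}\ \sum_f(M_j)_{ff}\,c_{gf}c_{g'f}.
\]
Diagonal scaling does not change normalized entries. So Lemma~\ref{lem:cos}, with the weights $(M_j)_{ff}$, and the case $g=g'$ of this formula give respectively
\begin{equation}\label{eq:blocks}
1-a_{t+1}\leq(1-a_t)^2,\qquad
a_t^2\leq\frac{Z_g\,d_{gj}(t+1)}{d_{gj}(t)\tr M_j(t)}\leq1.
\end{equation}
In particular, the positivity assumptions pass to time $t+1$.

\smallskip
\emph{Step 3: the first iterate.} The implied constants in this step are absolute. At time $0$ we have $M_j=(1-\alpha)uu\T+\alpha I$, where $u_g=\sqrt{|g|\pi_{gj}}$. All the shares $\pi_{gj}$ are at least $1/n$, and $\alpha\leq1/n$. Therefore
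\[
\tfrac12\pi_{gj}\leq d_{gj}(0)\leq2\pi_{gj},\qquad 1-a_0\leq2/N.
\]
By Step~2, the whole trajectory is defined. Also $\|B\|\leq12N/L+\alpha$ at time $0$, so $b_0\leq13/L$. Since $m_0\asymp K^{-2}$ and $\rho_0\leq1$, \eqref{eq:rest} gives
\begin{equation}\label{eq:first}
\rho_1=O(K^4/L),\qquad b_1=O(K^4/L^2).
\end{equation}

At time $0$, the quantity $N^{-1}\tr M_j=\sum_gw_gd_{gj}$ has order $K^{-2}$ for even $j$, order $K^{-1}$ for odd $j$, and order $1$ for $j=*$. By~\eqref{eq:pi} and~\eqref{eq:blocks}, in an anchor or link the numbers $Z_gd_{gj}(1)/N$ have the respective orders $K^{-4}$, $K^{-2}$, and $1/n$. Define shares on the chain by
\[
p_{gj}(t)=\frac{d_{gj}(t)}{\sum_ld_{gl}(t)}\qquad(t\geq1).
\]
As $\sum_gw_g=n/N$, the quantities of Section~\ref{sec:chain} satisfy
\begin{equation}\label{eq:start}
z_i(1)\asymp K^{-2},\qquad E(1)=O(K^4/N).
\end{equation}

We now fix the constants. By~\eqref{eq:start}, choose $K$ so that $z_i(1)\leq\delta$ for all $i$. By~\eqref{eq:first}, choose $L$ so that $\rho_1,b_1\leq1/100$. Finally, choose $N$ so that $E(1)\leq\delta^2z_k(1)$ and $1-a_1\leq1/1000$. These choices depend only on $\varepsilon$. Since $\ell<4h$, we have $n\leq Ch$ with $C=126N$.

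\smallskip
\emph{Step 4: the shares form an approximate orbit.} Each group has at most three chain directions, so $m_t\geq1/4$ whenever $\rho_t\leq1/4$. By~\eqref{eq:rest} and induction,
\[
b_t\leq\frac1{100},\qquad \rho_t\leq\frac{(0.16)^{t-1}}{100}\qquad(t\geq1).
\]
The loads of $p(t)$ satisfy $(1-\rho_t)\lambda_j\leq N^{-1}\tr M_j\leq\lambda_j$. Hence~\eqref{eq:blocks} gives~\eqref{eq:approx} with
\[
\kappa_t=-\log(1-\rho_t)-2\log a_t.
\]
The bounds on $\rho_t$ and $a_t$ give $\sum_{t\geq1}\kappa_t<1/20$. Thus Proposition~\ref{prop:chain} applies to the sequence $p(1),p(2),\dots$.

\smallskip
\emph{Step 5: conclusion.} We have $p_{g*}\to1$, $\rho_t\to0$, and $a_t\to1$. So the contribution of the block $M_*$ to $P_t$ tends to $\sigma\sigma\T$. The rest of $P_t$ is positive semidefinite with diagonal tending to zero. This proves~(ii).

Let $1\leq t\leq\tow(h)$. Since $h\leq k-1$, Proposition~\ref{prop:chain} gives $E(t)\leq\delta$. Hence $d_{g0}>0.9$, where $g$ is the anchor $0$. Choose $r,r'\in g$ with $\sigma_r=\sigma_{r'}$ and $\xi_{g0}(r)=-\xi_{g0}(r')$. The block $M_0$ contributes $-d_{g0}$ to $(P_t)_{rr'}$, and the other blocks together contribute at most $1-d_{g0}$. So this entry is negative. If $s$ lies in the hub, only the blocks on $V_*$ and $V_\circ$ contribute to $(P_t)_{rs}$ and $(P_t)_{r's}$, and they contribute equally to both. Thus~\eqref{eq:triangle} holds, which proves~(iii).
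\end{proof}

\begin{remark}[Step-size criteria]
In~\cite{AHlaws}, the convergence time is the first time after which all steps $P_{t+1}-P_t$ have Frobenius norm below a tolerance. For tolerances up to $1/8$, this time also exceeds $\tow(h)$ in our examples. For balanced $\sigma$, \cite[Proposition~3.2]{AHlocal} states that
\[
\eta_{t+1}\leq\frac{\eta_t^2}{2(1-\eta_t/2)^2}\qquad\text{whenever }\eta_t<1.
\]
Let $t>\tow(h)$ be the first positive time with $\eta_t\leq1/2$. Then $\eta_{t-1}>1/2$ and $\eta_{t+1}\leq2/9$, so one of the two steps in between changes an entry by more than $1/8$.
\end{remark}

\subsection*{Sharpness and scope}
Consider binary data whose correlation matrix is antipodal for $\sigma$ and whose trajectory converges to $\sigma\sigma\T$. Theorems~\ref{thm:main} and~\ref{thm:fast} show that $1$ is the largest deviation up to which the convergence time of such data has an elementary bound in $n$. Estimate~\eqref{eq:fast} is also sharp in dimensions divisible by four: the solvable family of~\cite[Proposition~5.1]{AHlocal} attains it at every step. We do not claim the radius $1$ for correlation matrices that are not antipodal.

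The lower bound is a worst-case statement about the exact iteration. It depends on exact ties and exact orthogonality, which rounding can destroy, and so it does not conflict with the observations for random matrices in~\cite{AHlaws}. We prove no matching upper bound. In particular, we do not know whether the time needed to enter the neighbourhood of~\cite{AHlocal} is bounded by a computable function of $n$, over all binary matrices whose trajectories converge to a sign pattern.

\begin{thebibliography}{99}
\bibitem{AHlaws} I.~Alhajj Hassan, \emph{Empirical laws for iterated correlation matrices}, arXiv:2512.15421 (2025).
\bibitem{AHsteps} I.~Alhajj Hassan, \emph{Finite-step bounds for iterated correlation matrices}, arXiv:2604.14071 (2026).
\bibitem{AHthree} I.~Alhajj Hassan, \emph{Fixed points, stability, basin geometry, and global convergence of the $3\times3$ correlation map}, arXiv:2608.03404 (2026).
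\bibitem{AHlocal} I.~Alhajj Hassan, \emph{Local quadratic convergence of iterated correlation matrices: bounds and counterexamples}, arXiv:2610.24592 (2026).
\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm, \emph{(Doubly) exponential lower bounds for follow the regularized leader in potential games}, arXiv:2601.23248 (2026).
\bibitem{BE} L.~E. Baum and J.~A. Eagon, \emph{An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology}, Bull. Amer. Math. Soc. \textbf{73} (1967), 360--363.
\bibitem{BBA} R.~L. Breiger, S.~A. Boorman, and P.~Arabie, \emph{An algorithm for clustering relational data with applications to social network analysis and comparison with multidimensional scaling}, J. Math. Psych. \textbf{12} (1975), 328--383.
\bibitem{Chen} C.-H. Chen, \emph{Generalized association plots: information visualization via iteratively generated correlation matrices}, Statist. Sinica \textbf{12} (2002), 7--29.
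\bibitem{four} C.~Cheng, T.-L. Chen, T.-H. Tsai, S.-Y. Huang, C.-H. Chen, H.-P. Huang, and I-P. Tu, \emph{Global convergence of the Pearson correlation map in order four}, arXiv:2612.30911 (2026).
\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh, \emph{Gradient descent can take exponential time to escape saddle points}, Advances in Neural Information Processing Systems \textbf{30} (2017).
\bibitem{Kruskal} J.~B. Kruskal, \emph{A theorem about CONCOR}, unpublished manuscript, 1977.
\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis I}, Springer, 1972.
\end{thebibliography}
\end{document}
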